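# Estimation in Walk-Summable Gaussian Models at Nearly the Cost of the Best Block: Adaptive Gauss-Seidel with Preprocessing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Adaptive iterations for Gaussian graphical models aim to spend computation only on the variables that need it. We show that in walk-summable models this aim can be met up to polylogarithmic factors. The information matrix is preprocessed once, by a randomized algorithm, in nearly linear time. Afterwards, for any potential vector $h$ and any $k$, an adaptive block Gauss-Seidel iteration competes with the best estimate supported on a set of volume $k$, where volume counts nodes and their incident edges. With high probability, its squared energy-norm error is at most the larger of $1+\delta$ times that optimum and $\varepsilon$ times the initial squared error. Its running time is $\mathrm{nnz}(h)+k$ times a polynomial in $1/\delta$, $\log(1/\varepsilon)$, and the logarithms of the model size and the inverse walk-summability margin. The main tool is a fixed family of blocks, obtained from level sets of walk-sums, that detects every valuable block for every residual. Without preprocessing, the same guarantee requires $\Omega(k^2)$ operations. We also track changing measurements online in time nearly linear in the number of changes plus the volume that a clairvoyant algorithm must rewrite, at a polylogarithmically larger error tolerance.**

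***Index Terms*— Gaussian graphical models, walk-sums, block Gauss-Seidel, maximum walk-sum block, sparse approximation, sublinear-time algorithms.**

## I. Introduction

Estimation in a Gaussian graphical model amounts to solving a sparse linear system $J\widehat{x}=h$. The information matrix $J$ describes the prior and the sensors, while the potential vector $h$ carries the measurements. Often $J$ is fixed and very large, and it is used with many different vectors $h$. A new set of measurements may require a significant correction to only a small part of the estimate. One would like the cost of inference to reflect the size of that part.

Chandrasekaran, Johnson, and Willsky [1] approached this goal through walk-sums [2]. They proved that in walk-summable models the blocks of a Gauss-Seidel (GS) iteration can be chosen almost arbitrarily, and they proposed choosing them from the current residual. This led to their *maximum walk-sum block* problem, for which they gave a greedy heuristic. They left open how to choose several blocks jointly so as to minimize the final error. Later analyses of greedy block rules, such as [3], bound the rate of convergence in terms of conditioning. They do not compare the iteration with the best choice of blocks for the given data.

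In this paper, we make that comparison against a very strong competitor. Let $\sigma_k$ be the smallest energy-norm error of *any* estimate supported on a set of volume at most $k$. No schedule that starts from zero and touches volume $k$ can do better, whatever its lookahead and however much it computes. Let $m$ be the number of nonzeros of $J$, and let $1/\kappa$ be its walk-summability margin. After randomized preprocessing of $J$ in time $m\log^{O(1)}(m\kappa)$, our iteration produces, with high probability, an estimate $x$ with

$$\|\widehat{x}-x\|_J^2\le\max\{(1+\delta)\sigma_k^2,\ \varepsilon\|\widehat{x}\|_J^2\} \tag{1}$$

in time $\big(\mathrm{nnz}(h)+k\,\delta^{-4}\log^2(1/\varepsilon)\big)\log^{O(1)}(m\kappa)$. The graph and the signs in $J$ and $h$ are arbitrary, and one preprocessing serves all $h$, $k$, $\delta$, and $\varepsilon$. Grounded graph Laplacians are a special case.

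Several lines of work address parts of this problem. Nearly-linear-time solvers [4] pay for the whole graph on every right-hand side. Local algorithms for PageRank [5]–[7] avoid this, and have recently reached nearly optimal running time [8]. They use no preprocessing, but their target is a residual threshold or an $\ell_1$-regularized solution. Theorem 3 shows that no algorithm without preprocessing can achieve (1) in comparable time.

General methods for sparse approximation do compete with $\sigma_k$. Their guarantees, however, enlarge the support by a factor that grows with a condition number [9]–[11], and the problem is hard to approximate for general matrices [12]. For M-matrices, penalized versions reduce to submodular minimization [13], which takes polynomial time in the size of the whole model. The closest guarantees in spirit are those of adaptive wavelet methods [14] and the sparse Fourier transform [15], both of which rely on a special basis. To our knowledge, (1) has not previously been obtained on arbitrary graphs in time nearly linear in $k$ and polylogarithmic in the conditioning.

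The difficulty is that the value of a block can come from very long walks, so it cannot be read from residuals at single nodes or edges. We show that the exponentially many blocks can be replaced by one fixed family in which every node lies in only polylogarithmically many members. Our construction borrows several ideas. Farfan, Ghadiri, and Yang [16] built graph covers from level sets of solutions with random right-hand sides, for the purpose of entrywise approximation. We recover our level sets by subsampling and Count-Min sketching [17], [18], and we use the stable decompositions familiar from subspace correction [19].

Section II gives background, and Section III describes the iteration. Section IV constructs the family of blocks. Section V proves (1) and shows that preprocessing is necessary. Section VI treats changing measurements, and Section VII concludes. The appendix contains the remaining proofs.

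## II. Walk-Summable Models and the Best Block

### A. Estimation, walk-sums, and gains

We consider a model with scalar variables on a graph with vertex set $V$, normalized so that $J=I-R$ has unit diagonal. Let $\bar R$ be the entrywise absolute value of $R$. The model is *walk-summable* if $\varrho(\bar R)<1$ [2]. We assume this throughout, and we assume that a bound $\kappa\ge1/(1-\varrho(\bar R))$ is given. Put

$$d_v=1+\deg(v),\qquad \mathrm{vol}(S)=\sum_{v\in S}d_v,\qquad m=\mathrm{vol}(V)\ge2.$$

We measure error in the energy norm $\|f\|_J^2=f^TJf$. An estimate has error at most $\eta$ in this norm exactly when every linear functional is estimated to within $\eta$ posterior standard deviations of its posterior mean. Neither this error nor the support of an estimate is affected by normalization.

For $S\subseteq V$, let $J_S^{-1}$ be the inverse of the principal submatrix on $S$, padded with zeros. Its $(s,t)$ entry is the walk-sum $\phi(s\xrightarrow{S}t)$ over the walks from $s$ to $t$ that remain in $S$. If an estimate $x$ has residual $r=h-Jx$, then for every correction $f$,

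$$\|\widehat{x}-x\|_J^2-\|\widehat{x}-x-f\|_J^2=2r^Tf-\|f\|_J^2. \tag{2}$$

A block GS update on $S$ takes $f=J_S^{-1}r$. It reduces the squared error by the *gain*

$$\begin{aligned}\gamma_r(S)&\triangleq r^TJ_S^{-1}r=\sum_{s,t\in S}r_sr_t\,\phi(s\xrightarrow{S}t)\\&=\max_{\mathrm{supp}f\subseteq S}\big(2r^Tf-\|f\|_J^2\big)=\max_{\mathrm{supp}f\subseteq S,\ \|f\|_J\le1}(r^Tf)^2.\end{aligned} \tag{3}$$

The gain is monotone in $S$, and $\gamma_r(V)$ is the squared error of $x$. The best error attainable from $x$ by changing volume at most $k$ is given by

$$\sigma_k^2=\gamma_r(V)-\max_{\mathrm{vol}(S)\le k}\gamma_r(S). \tag{4}$$

The maximization in (4) is the energy version of the maximum walk-sum block problem. The version in [1] optimizes an upper bound on the $\ell_1$ error, whereas (3) is the exact reduction in energy error. In graphs of bounded degree, volume and cardinality agree up to a constant.

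### B. Conventions and known results

We count arithmetic operations at unit cost. Fix a parameter $\Lambda\ge\ln(3m\kappa)$. The notation $\widetilde O$ hides factors $\Lambda^{O(1)}$. An event holds *with high probability* if its failure probability is at most $e^{-C_0\Lambda}$, where $C_0$ can be made any desired constant. This allows union bounds over $e^{O(\Lambda)}$ events. We use three known results.

1) *Solvers* [4]. Let $A$ be symmetric, positive-definite, and diagonally dominant, with $O(m)$ nonzeros. For $\xi\ge e^{-O(\Lambda)}$, one can find $y$ with $\|y-A^{-1}b\|_A\le\xi\|A^{-1}b\|_A$ in time $\widetilde O(\mathrm{nnz}(A))$, with high probability. (The success probability is amplified by repeating and keeping the smallest value of $y^TAy-2b^Ty$.)

2) *Scaling* [20]. A vector $\psi$ with $\|(I-\bar R)\psi-\mathbf 1\|_\infty\le\frac12$ can be found in time $\widetilde O(m)$, with high probability.

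3) *Matrix Chernoff bound* [21]. Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq\beta I$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then $\sum_iX_i\succeq\frac{\mu}{2}I$, except with probability at most $ne^{-\mu/(8\beta)}$.

We compute $\psi$ once. It satisfies $\frac12\le\psi_v\le\frac32\kappa\sqrt m$, and $\mathrm{diag}(\psi)\,J\,\mathrm{diag}(\psi)$ is diagonally dominant. Hence an approximate GS update on any block $S$ takes time $\widetilde O(\mathrm{vol}(S))$.

## III. An Adaptive Block Iteration

### A. Screening

The iteration chooses its blocks with the following data structure, which we construct in Section IV. For node costs $c_v$, write $c(S)=\sum_{v\in S}c_v$.

**Theorem 1:** (*Screening*) There is a number $\Gamma=\Lambda^{O(1)}$, $\Gamma\ge1$, with the following property. Let $J$ be walk-summable, let $U_0\subseteq V$, and let $c_v\in[\frac1{2m},m]$. Given $\psi$, one can build in time $\widetilde O(\mathrm{vol}(U_0))$ a structure that stores a vector $r\in\mathbb R^{U_0}$, initially zero. With high probability, the following statements hold simultaneously for all $r$.

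1) An entry of $r$ can be changed in time $\widetilde O(1)$.

2) Given any budget $b>0$, the structure returns in time $\widetilde O(1+|U|)$ a set $U\subseteq U_0$ with $c(U)\le b$ such that, for every $S\subseteq U_0$,

$$\gamma_r(S)\le\Gamma\Big(\gamma_r(S\cap U)+\frac{c(S)}{b}\,\gamma_r(U_0)\Big). \tag{5}$$

3) It returns in time $\widetilde O(1)$ a number between $\gamma_r(U_0)$ and $\Gamma\gamma_r(U_0)$.

Thus $U$ contains a valuable part of *every* set that is cheap and valuable. The intersection in (5) is what allows two screenings to be composed.

### B. The iteration

The preprocessing computes $\psi$ and builds the structure of Theorem 1 with $U_0=V$ and $c=d$. We call this the *main structure*, and it always stores the current residual.

The iteration takes an integer $1\le k\le m$ and parameters $0<\delta\le1$ and $0<\varepsilon\le\frac12$. It maintains the set $T$ of variables that it has updated, initially empty. For $n=1,\ldots,n_*$, where $n_*=2\lceil16\Gamma^2\delta^{-1}\ln(1/\varepsilon)\rceil$, it performs these steps:

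1) Query the main structure with budget $b_1=4\Gamma(k+\mathrm{vol}(T))/\delta$, obtaining $U$.
2) Build a new structure on $U$, with costs
$$c_v=d_v\ \ (v\notin T),\qquad c_v=\frac{k\,d_v}{k+\mathrm{vol}(T)}\ \ (v\in T).$$
Load the residual on $U$ and query with budget $b_2=16\Gamma^2k/\delta$, obtaining the block $V_n$.
3) Compute the GS correction on $V_n$ to relative accuracy $\xi=\frac12$. Apply it if (2) is positive, and update the stored residual. Set $T\leftarrow T\cup V_n$.

An iteration is skipped if a randomized subroutine exceeds its time bound.

The first screening finds a small submodel in which to work. It is not enough by itself, because reaching the best estimate may require undoing earlier updates. The relevant set therefore includes $T$, and a budget proportional to its volume could multiply $\mathrm{vol}(T)$ at every iteration. The second screening discounts the variables in $T$, so that $\mathrm{vol}(T)$ grows only additively.

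## IV. A Walk-Sum Construction of the Blocks

### A. Reduction to attractive, diagonally dominant models

Write $R=R^+-R^-$ in terms of its positive and negative parts. Following [22], take two copies of each node of $U_0$, and let $W=U_0\times\{+,-\}$. With all matrices restricted to $U_0$, define

$$L=\Psi\begin{pmatrix}I-R^+&-R^-\\-R^-&I-R^+\end{pmatrix}\Psi,\qquad\Psi=\mathrm{diag}(\psi,\psi).$$

The off-diagonal entries of $L$ are nonpositive, and $L\mathbf 1\ge0$. The middle factor has eigenvalues in $[1/\kappa,2]$, so those of $L$ lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$.

Give both copies of $v$ the cost $c_v$, and lift $r$ to $\Psi(r,-r)$. The middle factor maps $(f,-f)$ to $(Jf,-Jf)$, and the same holds for its restriction to $S\times\{+,-\}$. The gain of this set with respect to $L$ is therefore $2\gamma_r(S)$. Suppose that Theorem 1 holds for $L$. Projecting the returned set to $U_0$ and using monotonicity of the gain proves it for $J$, with $\Gamma$ doubled.

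For the rest of this section, gains and norms refer to $L$. We have

$$\|f\|^2=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2,\qquad w_{uv}\ge0, \tag{6}$$

where the sum includes edges to an additional ground node at which all vectors vanish.

**Lemma 1:** Let $B_i\subseteq A\subseteq W$, and suppose that each node lies in at most $\omega$ of the sets $B_i$.

1) For all $r$, we have $\sum_i\gamma_r(B_i)\le2\omega\,\gamma_r(A)$.
2) If $\gamma_r(A)\le\sum_i\gamma_r(B_i)$ for all $r$, then $\gamma_r(S)\le18\omega\sum_i\gamma_r(B_i\cap S)$ for all $r$ and all $S\subseteq A$.

This lemma is proved in Appendix A. Its second part says that a good cover of a set is also a good cover of each of its subsets.

### B. Candidate blocks

Let $C=\mathrm{diag}(c)$. Choose a set $\mathcal L$ of $O(\Lambda)$ consecutive powers of two whose range contains the spectrum of $C^{-1}L$. By interlacing, this range also contains the corresponding spectrum for every principal submatrix. For $z\in W$, $\lambda\in\mathcal L$, and $A\subseteq W$, define

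$$p^A_{z,\lambda}=\lambda c_z\,(L+\lambda C)_A^{-1}\mathbf 1_z,\qquad p_{z,\lambda}=p^W_{z,\lambda}. \tag{7}$$

Here $\mathbf 1_z$ is the unit vector at $z$, so $p^A_{z,\lambda}=0$ if $z\notin A$. The entry $p^A_{z,\lambda}(v)$ is a weighted sum of the walks from $z$ to $v$ that stay in $A$, in the model with added measurement precisions $\lambda c$. All walk weights are nonnegative, so $0\le p^A_{z,\lambda}\le p_{z,\lambda}$. Since $(L+\lambda C)\mathbf 1\ge\lambda c$ and the inverse is symmetric and nonnegative,

$$\sum_zp_{z,\lambda}(v)\le1,\qquad\sum_vc_v\,p_{z,\lambda}(v)\le c_z. \tag{8}$$

We also use the *maximum principle*: if $(L+\lambda C)f$ vanishes on $A$ and $f\le\tau$ outside $A$, where $\tau\ge0$, then $f\le\tau$ everywhere. Indeed, the principal submatrix on $A$ maps $(\tau\mathbf 1-f)_A$ to a nonnegative vector, and its inverse is nonnegative.

Choose $Q=O(\Lambda)$ such that $(Q+1)\,|\mathcal L|\,|W|\,4^{-Q}\le\frac1{10}$, and put

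$$a=40(Q+1),\qquad P=4Q|\mathcal L|.$$

An *index* is a triple $\alpha=(z,\lambda,\ell)$ with $1\le\ell\le Q$. Its *center* is $z_\alpha=z$ and its *weight* is $\tau_\alpha=4^{-\ell}$.

**Definition 1:** A *candidate system* assigns to each index $\alpha=(z,\lambda,\ell)$ a set $B_\alpha$ such that

$$\{v:p_{z,\lambda}(v)>\tau_\alpha\}\subseteq B_\alpha\subseteq\{v:p_{z,\lambda}(v)>\tau_\alpha/4\}. \tag{9}$$

We put $B_{z,\lambda,0}=\emptyset$. The candidates are nested as $\ell$ increases. From (8) and (9), for every set $S$ and node $v$,

$$\sum_{\alpha:z_\alpha\in S}\tau_\alpha\,c(B_\alpha)\le P\,c(S),\qquad\sum_{\alpha:v\in B_\alpha}\tau_\alpha\le P. \tag{10}$$

For $z\in S$ and $\alpha=(z,\lambda,\ell)$, define the *probe*

$$\zeta^S_\alpha=\frac{p_{z,\lambda}^{S\cap B_{z,\lambda,\ell}}-p_{z,\lambda}^{S\cap B_{z,\lambda,\ell-1}}}{\sqrt{4\lambda c_z\tau_\alpha}}.$$

Its numerator collects the walks in $S$ that stay in the $\ell$th candidate around $z$ but not in the preceding one.

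**Proposition 1:** The probe $\zeta^S_\alpha$ is supported on $S\cap B_\alpha$ and has norm at most one. For every $S$ and $r$,

$$\gamma_r(S)\le a\sum_{\alpha:z_\alpha\in S}\tau_\alpha\,(r^T\zeta^S_\alpha)^2\le a\sum_{\alpha:z_\alpha\in S}\tau_\alpha\,\gamma_r(S\cap B_\alpha). \tag{11}$$

**Proof**: Fix $z\in S$ and $\lambda$. For $0\le\ell\le Q$, write $A_\ell=S\cap B_{z,\lambda,\ell}$ and $g_\ell=p^S_{z,\lambda}-p^{A_\ell}_{z,\lambda}$. The vector $(L+\lambda C)g_\ell$ vanishes on $A_\ell$. Outside $A_\ell$ we have $g_\ell\le4^{-\ell}$, by (9), or by (8) when $\ell=0$. The maximum principle gives $g_\ell\le4^{-\ell}$ everywhere. Since $g_\ell$ is supported on $S$,

$$g_\ell^T(L+\lambda C)g_\ell=g_\ell^T(L+\lambda C)\,p^S_{z,\lambda}=\lambda c_z\,g_\ell(z)\le\lambda c_z4^{-\ell}. \tag{12}$$

The numerator of $\zeta^S_\alpha$ is $g_{\ell-1}-g_\ell$. It is the $(L+\lambda C)$-orthogonal projection of $g_{\ell-1}$ onto the vectors supported on $A_\ell$. Its squared norm is therefore at most $4\lambda c_z\tau_\alpha$. This proves the first claim and, by (3), the second inequality in (11).

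Next,

$$\sum_{\lambda\in\mathcal L}\sum_{z\in S}\frac{p^S_{z,\lambda}(p^S_{z,\lambda})^T}{\lambda c_z}=\sum_{\lambda\in\mathcal L}\lambda\,(L+\lambda C)_S^{-1}\,C\,(L+\lambda C)_S^{-1}\succeq\tfrac15L_S^{-1}. \tag{13}$$

To check the inequality, diagonalize $L_S$ in a $C_S$-orthonormal basis. For each eigenvalue $\mu$, some $\lambda\in\mathcal L$ lies in $[\mu/2,\mu]$, and it contributes $\lambda/(\mu+\lambda)^2\ge2/(9\mu)$.

Evaluate (13) at $r$, expand $p^S_{z,\lambda}=\sum_{\ell=1}^Q(g_{\ell-1}-g_\ell)+g_Q$, and apply the Cauchy-Schwarz inequality. By (3) and (12), $(r^Tg_Q)^2\le\lambda c_z4^{-Q}\gamma_r(S)$. Hence

$$\tfrac15\gamma_r(S)\le4(Q+1)\sum_{\alpha:z_\alpha\in S}\tau_\alpha(r^T\zeta^S_\alpha)^2+(Q+1)\,|\mathcal L|\,|W|\,4^{-Q}\gamma_r(S).$$

The last term is at most $\gamma_r(S)/10$, which proves (11). □

### C. Sampling the candidates

The full candidate system may have quadratic size, so we compute only a sample. Give each node an independent uniform string of $Q$ base-4 digits. A *class* of level $\ell$ consists of the nodes with a given prefix of length $\ell$. There are $4^\ell$ such classes, some possibly empty.

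**Lemma 2:** There is a randomized procedure that, given $\lambda$ and a class $Z$ of level $\ell$, returns sets $B_{z,\lambda,\ell}$ for all $z\in Z$ in time $\widetilde O(\mathrm{nnz}(L))$. For some $H=O(\Lambda)$, with high probability, its outputs over all inputs form a candidate system, and each node lies in at most $4H$ of the sets returned for any one input.

The proof is in Appendix B. We fix the strings and the random bits of this procedure, and condition on its success. All candidates are now determined, although few will be computed.

A *draw* chooses one uniformly random class of level $\ell$ for each pair $(\lambda,\ell)$, and takes the indices $(z,\lambda,\ell)$ with $z$ in that class. A draw contains $\alpha$ with probability $\tau_\alpha$. Each node lies in at most $\omega_0=HP$ of its blocks. A *batch* consists of $K=\Theta(\Lambda a\omega_0)$ independent draws, with a sufficiently large constant.

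**Proposition 2:** Fix $S\subseteq W$. Let $\sum'$ denote summation, with multiplicity, over the indices of a random batch whose centers lie in $S$. With high probability,

$$4\gamma_r(S)\le{\sum}'(r^T\zeta^S_\alpha)^2\le2K\omega_0\,\gamma_r(S)\quad\text{for all }r. \tag{14}$$

With probability at least $\frac34$,

$${\sum}'c(B_\alpha)\le4KP\,c(S). \tag{15}$$

**Proof**: Let $X_i$ be the sum of the matrices $L_S^{1/2}\zeta^S_\alpha(\zeta^S_\alpha)^TL_S^{1/2}$ over the indices of draw $i$ centered in $S$. Since $(r^T\zeta^S_\alpha)^2\le\gamma_r(S\cap B_\alpha)$, Lemma 1 gives $X_i\preceq2\omega_0I$. This proves the upper bound in (14). Proposition 1 gives $\mathbb EX_i\succeq I/a$. By the matrix Chernoff bound, $\sum_iX_i\succeq\frac K{2a}I\succeq4I$, except with probability $|S|e^{-K/(16a\omega_0)}$. Finally, (15) follows from (10) and Markov's inequality. □

Proposition 2 concerns one set, and there are too many sets for a union bound. We therefore apply it only to the candidates, and let Proposition 1 handle all other sets.

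### D. Proof of Theorem 1

*The family.* Take $O(\Lambda)$ independent batches, and let $\mathcal B$ be the list of their nonempty blocks, each with its center. By Lemma 2, it is computed in time $\widetilde O(\mathrm{nnz}(L))$. Each node lies in at most $\omega=\Theta(\Lambda K\omega_0)$ of its members.

For a fixed candidate $A$, a batch satisfies both (14) and (15) with $S=A$ with probability at least $\frac12$. There are only $|W|\,|\mathcal L|\,Q$ candidates. With high probability, every candidate $A$ therefore has a sublist $\mathcal B(A)$ of blocks centered in $A$ such that

$$\gamma_r(A)\le\sum_{B\in\mathcal B(A)}\gamma_r(B\cap A)\ \text{ for all }r,\qquad\sum_{B\in\mathcal B(A)}c(B)\le4KP\,c(A). \tag{16}$$

These sublists are used only in the analysis.

*The scores.* For each $B\in\mathcal B$, and also for $B=W$, repeat the construction of Sections IV-B and IV-C with $L_B$ in place of $L$, using the same parameters and new randomness. Take one batch, and compute its probes for $S=B$. Let $s_B(r)$ be the sum of the squared inner products of $r$ with these probes.

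A probe needs two solves, on candidates of two consecutive levels. The smaller candidate is found by applying Lemma 2 to the parent class. Both levels have polylogarithmic overlap, so the work for $B$ is $\widetilde O(\mathrm{nnz}(L_B))$. The total work, including extraction of the submatrices, is $\widetilde O(\mathrm{nnz}(L))$.

We compute each probe to norm error $e^{-O(\Lambda)}$, keeping it inside its candidate. By (3), with sufficient accuracy this changes $\sqrt{s_B(r)}$ by at most $\sqrt{\gamma_r(B)}$. From (14), with high probability,

$$\gamma_r(B)\le s_B(r)\le4\omega\,\gamma_r(B)\quad\text{for all }B\text{ and }r. \tag{17}$$

Each node is in the support of $\widetilde O(1)$ probes in total. When an entry of $r$ changes, we can therefore update all inner products and scores in time $\widetilde O(1)$. We keep $\mathcal B$ in a search tree ordered by $s_B(r)/c(B)$. This proves part 1, and $s_W(r)$ gives part 3.

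*The query.* Select the blocks of positive score in decreasing order of $s_B(r)/c(B)$, stopping before their total cost would exceed $b$. Return their union $U$. The bound on overlap gives the stated running time.

Let $\theta$ be the largest ratio of an unselected block, or zero if there is none. If $\theta>0$, the selected blocks and the next one have total cost greater than $b$. In either case, (17) and Lemma 1 give

$$\theta b\le\sum_{B\in\mathcal B}s_B(r)\le8\omega^2\gamma_r(W).$$

Every unselected block satisfies $\gamma_r(B)\le\theta\,c(B)$.

Now let $S$ be arbitrary. Apply (11), and then apply the second part of Lemma 1 to the cover (16) of each candidate. This gives

$$\gamma_r(S)\le18\omega a\sum_{\alpha:z_\alpha\in S}\tau_\alpha\sum_{B\in\mathcal B(B_\alpha)}\gamma_r(B\cap S).$$

A block $B$ appears for $\alpha$ only if its center lies in $B_\alpha$. By (10), its total weight in the double sum is at most $P$. By Lemma 1, the selected blocks contribute at most $2\omega P\,\gamma_r(S\cap U)$ to the double sum. By (16) and (10), the unselected blocks contribute at most

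$$\theta\sum_{\alpha:z_\alpha\in S}\tau_\alpha\cdot4KP\,c(B_\alpha)\le4KP^2\theta\,c(S)\le32KP^2\omega^2\,\frac{c(S)}b\,\gamma_r(W).$$

This proves (5) with $\Gamma=O(aKP^2\omega^3)=\Lambda^{O(1)}$. □

## V. Convergence Analysis

We say that the preprocessing *succeeds* if $\psi$ is correct and the main structure has the properties in Theorem 1. This event has high probability and does not depend on $h$.

**Theorem 2:** Let $J$ be walk-summable, and suppose that the $\widetilde O(m)$-time preprocessing has succeeded. Let $h$ and the initial estimate $x^{(0)}$ be arbitrary, with the residual stored in the main structure. Let $\sigma_k$ be defined by (4) at $x^{(0)}$. With high probability, the iteration of Section III-B returns $x$ with

$$\|\widehat{x}-x\|_J^2\le\max\big\{(1+\delta)\sigma_k^2,\ \varepsilon\|\widehat{x}-x^{(0)}\|_J^2\big\}. \tag{18}$$

It changes a set of variables of volume $\widetilde O(k\delta^{-2}\log(1/\varepsilon))$, and it takes time $\widetilde O(k\delta^{-4}\log^2(1/\varepsilon))$. For $x^{(0)}=0$, loading the residual takes additional time $\widetilde O(\mathrm{nnz}(h))$.

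**Proof**: The error never increases. Call an iteration *sound* if its new structure and its solver both succeed. Given the past, each iteration is sound with high probability. By Markov's inequality, at least half of the iterations are sound, with high probability.

Consider a sound iteration that starts with residual $r$ and squared error $E>(1+\delta)\sigma_k^2$. Let $S_*$ attain the optimum in (4), and put $S=S_*\cup T$. The current estimate and the optimal one differ only on $S$. By (2) and (3),

$$\gamma_r(S)\ge E-\sigma_k^2\ge\delta E/2.$$

We have $\mathrm{vol}(S)\le k+\mathrm{vol}(T)$. With the budget $b_1$, (5) gives

$$\frac{\delta E}2\le\Gamma\gamma_r(S\cap U)+\frac{\delta E}4,\qquad\text{so}\qquad\gamma_r(S\cap U)\ge\frac{\delta E}{4\Gamma}.$$

Under the discounted costs, $c(S\cap U)\le2k$. Also $\gamma_r(U)\le E$. Applying (5) to the set $S\cap U$ in the new structure gives

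$$\frac{\delta E}{4\Gamma}\le\Gamma\gamma_r(V_n)+\frac{\delta E}{8\Gamma},\qquad\text{so}\qquad\gamma_r(V_n)\ge\frac{\delta E}{8\Gamma^2}.$$

The approximate update realizes at least three quarters of this gain. The squared error is therefore multiplied by at most $1-\delta/(16\Gamma^2)$, and $n_*/2$ sound iterations give (18).

Each iteration adds volume at most $b_2$ to $T$. Thus $\mathrm{vol}(T)\le n_*b_2=\widetilde O(k\delta^{-2}\log(1/\varepsilon))$. An iteration works within $U$ and its incident edges, so it takes time $\widetilde O(b_1)=\widetilde O(k\delta^{-3}\log(1/\varepsilon))$. Multiplying by $n_*$ completes the proof. □

**Corollary 1:** In a walk-summable model, consider any method that starts from zero and updates blocks whose union has volume at most $k$. After successful preprocessing, in time $\widetilde O(\mathrm{nnz}(h)+k\delta^{-4}\log^2(1/\varepsilon))$ and with high probability, our iteration reaches squared error at most the larger of $\varepsilon\|\widehat{x}\|_J^2$ and $1+\delta$ times the squared error of that method.

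**Proof**: The error of that method is at least $\sigma_k$. □

The corollary covers the serial and hybrid iterations of [1], even if all their blocks are chosen jointly with knowledge of $\widehat{x}$. The comparison is in total work, and our individual blocks may be larger than theirs.

The next result, proved in Appendix C, shows that the preprocessing cannot be omitted.

**Theorem 3:** For every $n\ge2$, there is a family of attractive walk-summable models with the following properties. They share a graph of maximum degree two and a vector $h$ with $n$ nonzeros, and they have $m\le6n^2$ and $1/(1-\varrho(\bar R))\le28n^3$. Suppose that a randomized algorithm without preprocessing achieves (1) for $k=6n$, $\delta=1$, and $\varepsilon=\frac12$, with probability at least $\frac12$ on every member. Then in the worst case it makes at least $n^2/8$ reads of entries of $J$ and writes of entries of the estimate.

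## VI. Tracking Changing Measurements

In a sensor network, $h$ changes over time and the estimate must follow it. Let $h^0=0,h^1,\ldots,h^M$ be revealed in order, each differing from its predecessor in one entry, and put $\widehat{x}^t=J^{-1}h^t$. For a tolerance $\eta>0$, define

$$\mathrm{OPT}=\min\Big\{\sum_{t=1}^M\mathrm{vol}\big(\mathrm{supp}(y^t-y^{t-1})\big):\ y^0=0,\ \|y^t-\widehat{x}^t\|_J\le\eta\text{ for all }t\Big\}.$$

This is the cost of a competitor that knows the future, computes for free, and pays only for the variables that it rewrites. Such benchmarks are used in the study of competitive recourse [23]. Here we compare our entire running time with it.

**Theorem 4:** Let $J$ be walk-summable. Suppose that $M$ and a bound $X\ge\eta$ on all $\|\widehat{x}^t\|_J$ are known, and take $\Lambda\ge\ln(3m\kappa MX/\eta)$. After successful preprocessing, an online algorithm maintains an explicit estimate whose error is $\widetilde O(\eta)$ after every change. With high probability, its total time is $\widetilde O(M+\mathrm{OPT})$.

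**Proof**: We rebuild corrections on a binary schedule, as in [24]. Let $q=\lceil\log_2m\rceil$ and $\eta'=2(2q+1)\eta$. Keep estimates $u_0,\ldots,u_{q+1}$, initially zero. The output is $u_0$, and the others are stored through their successive differences.

*Step* $i\ge1$ has *level* $j$, the largest $j\le q$ such that $2^j$ divides $i$. It undoes corrections to return to $u_{j+1}$, and runs the iteration of Theorem 2 with

$$k=\min(2^j,m),\qquad\delta=1/q,\qquad\varepsilon=\big(\eta/((2q+1)X)\big)^2.$$

It assigns the result to $u_0,\ldots,u_j$. After each change of $h$, we perform steps for as long as the error estimate in part 3 of Theorem 1 exceeds $\Gamma\eta'^2$. When this loop stops, the error is at most $\sqrt\Gamma\,\eta'$.

A run never increases the error, and any two exact solutions differ by at most $2X$. By downward induction on the level, every run starts with error at most $(2q+1)X$. The second term in (18) is thus at most $\eta^2$. Assume for now that all runs satisfy (18).

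Fix an optimal sequence $y^t$. For a step $i$, let $i_j$ be the largest multiple of $2^j$ not exceeding $i$, where step $0$ is the initialization. The current $u_j$ was produced at step $i_j$. Let $e_j$ be its error at that moment. Then $e_q\le\eta$, since $\sigma_m=0$.

Call step $i$ *quiet* if, for every $j<q$, the optimal sequence pays at most $2^j$ between the times $t'$ and $t$ of steps $i_{j+1}$ and $i_j$. Consider a quiet step. If $i_j=i_{j+1}$, then $e_j=e_{j+1}$. Otherwise step $i_j$ has level $j$, and $y^t-y^{t'}$ is an admissible correction for it. This correction leaves error at most $e_{j+1}+2\eta$, so

$$e_j\le\sqrt{1+1/q}\;(e_{j+1}+2\eta).$$

Hence $e_0\le\eta'$. A quiet step therefore ends the loop, and there are at most $M$ quiet steps.

For fixed $j$, the distinct pairs $(i_{j+1},i_j)$ with $i_j\ne i_{j+1}$ span disjoint time intervals. At most $\mathrm{OPT}/2^j$ of them violate the condition, and each belongs to at most $2^j$ steps. The total number of steps is therefore at most $M+q\,\mathrm{OPT}$. Since $\mathrm{OPT}\le Mm$, a union bound justifies the assumption that all runs succeed.

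At most a fraction $2^{-j}$ of the steps have level $j$, and each costs $\widetilde O(2^j)$. Undoing a correction is charged to its creation. Each change of $h$ costs $\widetilde O(1)$, and the time bound follows. □

## VII. Conclusion

After one nearly-linear-time preprocessing, adaptive block GS in a walk-summable model can match the best choice of variables at nearly the cost of writing those variables down. The preprocessing replaces the search over all blocks by a search over sampled level sets of walk-sums. The same blocks serve every residual, which also permits online tracking.

These results concern asymptotic complexity. Our proof gives $\Gamma=O(\Lambda^{37})$, and we have neither optimized this exponent nor tested an implementation. It remains open whether the dependence on $\log\kappa$ can be removed, and whether tracking is possible with only a constant loss in tolerance. The query also uses a centralized ordering of the blocks, and a distributed version that tolerates link failures would be valuable.

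## Appendix

### A. Proof of Lemma 1

Suppose that each $f_i$ is supported on $B_i$. On any edge in (6), at most $2\omega$ of the $f_i$ have a nonzero difference. Hence

$$\sum_{\{u,v\}}w_{uv}\Big(\sum_i|f_i(u)-f_i(v)|\Big)^2\le2\omega\sum_i\|f_i\|^2. \tag{19}$$

For the first part, take $f_i=L_{B_i}^{-1}r$ and $f=\sum_if_i$. Then $r^Tf=\sum_i\|f_i\|^2=\sum_i\gamma_r(B_i)$. By (19), $\|f\|^2\le2\omega\sum_i\gamma_r(B_i)$. The claim follows from $(r^Tf)^2\le\gamma_r(A)\|f\|^2$.

For the second part, the hypothesis says that $G=\sum_iL_{B_i}^{-1}\succeq L_A^{-1}$ on $A$. Let $f$ be supported on $S$, and put $f_i=L_{B_i}^{-1}G^{-1}f$. Then

$$\sum_if_i=f,\qquad\sum_i\|f_i\|^2=f^TG^{-1}f\le\|f\|^2.$$

These pieces may be nonzero outside $S$. We replace them by

$$f_i'(v)=f(v)\,\frac{|f_i(v)|}{\sum_j|f_j(v)|},$$

with $0/0=0$. The new pieces sum to $f$, and $f_i'$ is supported on $B_i\cap S$.

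At each node, this replacement applies the map $\Phi(y)=(\mathbf 1^Ty)\,|y|/\|y\|_1$, with $\Phi(0)=0$. For nonzero $y$ and $y'$,

$$\|\Phi(y)-\Phi(y')\|_1\le|\mathbf 1^T(y-y')|+\|y'\|_1\Big\|\frac{|y|}{\|y\|_1}-\frac{|y'|}{\|y'\|_1}\Big\|_1\le3\|y-y'\|_1.$$

The final bound also holds when either vector is zero. Applying it on every edge, with $\|\cdot\|_2\le\|\cdot\|_1$ and (19), gives $\sum_i\|f_i'\|^2\le18\omega\|f\|^2$. Therefore

$$(r^Tf)^2\le\Big(\sum_i\sqrt{\gamma_r(B_i\cap S)}\,\|f_i'\|\Big)^2\le18\omega\,\|f\|^2\sum_i\gamma_r(B_i\cap S).$$

Maximizing over $f$ proves the claim. □

### B. Proof of Lemma 2

Fix $\lambda$, a node $v$, and a prefix of length $\ell$ with class $Z$. Write $\tau=4^{-\ell}$ and $p_z=p_{z,\lambda}$. The quantity

$$\sum_{z\in Z}\min\{p_z(v)/\tau,\,1\} \tag{20}$$

is a sum of independent variables in $[0,1]$, one for each node of $W$. By (8), its mean is at most one. There are $e^{O(\Lambda)}$ choices of $\lambda$, $v$, and the prefix. By the scalar Chernoff bound, all the sums (20) are at most an integer $H=O(\Lambda)$, with high probability. In particular, at most $4H$ nodes $z\in Z$ have $p_z(v)>\tau/4$, so the overlap claim follows once (9) holds.

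Assign the nodes of $Z$ independently and uniformly to $8H$ buckets. For each bucket $Y$, one solve with $L+\lambda C$ gives $\sum_{z\in Y}p_z$ to entrywise error $\tau/8$. For fixed $z$ and $v$, the other nodes in the bucket of $z$ contribute at most $\frac18$ to (20) in expectation. With probability at least $\frac12$, they contribute at most $\frac14$. In that case none of their terms is truncated, and their values at $v$ sum to at most $\tau/4$.

Repeat this $O(\Lambda)$ times. Let $\widetilde p_z(v)$ be the smallest computed value at $v$ among the buckets containing $z$. With high probability, for all inputs and all $z$ and $v$,

$$p_z(v)-\tau/8\le\widetilde p_z(v)\le p_z(v)+3\tau/8.$$

Accept $v$ for $z$ if $\widetilde p_z(v)>3\tau/4$. Every node with $p_z(v)>\tau$ is accepted, and every accepted node has $p_z(v)>\tau/4$.

Let $B_{z,\lambda,\ell}$ be the set reached by a graph search from $z$ through accepted nodes. It is empty if $z$ is not accepted. By the maximum principle, every connected component of $\{p_z>\tau\}$ contains $z$. The search therefore reaches this whole set, which proves (9).

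The procedure uses $O(\Lambda^2)$ solves. Each acceptance test takes time $O(\Lambda)$, and the neighbors of each node are examined by at most $4H$ searches. The total time is $\widetilde O(\mathrm{nnz}(L))$, and we stop the procedure if it exceeds this bound. □

### C. Proof of Theorem 3

Take $n$ disjoint paths, each with nodes $1,\ldots,2n$. Put unit resistances between consecutive nodes, and between node $2n$ and ground. The *baseline* model has the resulting grounded Laplacian as its information matrix, and $h$ is the indicator of the first nodes of the paths.

A member of the family is obtained by choosing one path and one edge $\{j,j+1\}$ on it, with $n\le j<2n$, and raising that resistance to $5n^2$. There are $n^2$ members. Normalization does not change $h$, and each entry of the normalized $J$ depends on at most three path resistances.

Every node has resistance at most $7n^2$ to ground and diagonal entry at most two before normalization. On each path, the trace of $J^{-1}$ is therefore at most $28n^3$. Since the model is attractive, this bounds $1/(1-\varrho(\bar R))$.

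The energy of the exact solution on a path equals the total resistance of that path. Solving only the modified path uses volume less than $6n$, so $\sigma_k^2\le2n^2$. Also $\|\widehat{x}\|_J^2\le7n^2$. Thus (1) requires squared error at most $4n^2$.

If an estimate vanishes at a node $i\le n$ of the modified path, its gain on that path is at most $i-1$. Its squared error then exceeds $5n^2$. A successful estimate must therefore be nonzero on the first $n$ nodes of the modified path.

Suppose that an algorithm makes at most $t$ reads and writes on every member. Fix its random bits, and run it on the baseline for at most $t$ such operations. At most $3t$ members differ from the baseline in an entry that it reads. On all other members it produces the same output. That output covers the first $n$ nodes of at most $t/n$ paths, which accounts for at most $t$ members. The algorithm thus succeeds on a uniformly random member with probability at most $4t/n^2$. Hence $t\ge n^2/8$. □
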